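\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\nR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\EE}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand\litem[1]{\item{\bfseries #1:}}

\begin{document}

\title{Learnable Risk Criteria \\ in Adversarial Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study prediction with expert advice when a sequence of rewards is scored by an arbitrary continuous function of its empirical distribution. We prove that vanishing regret is possible if and only if this function is a monotone transform of an expected utility. For every other criterion we bound the minimax regret from both sides by its distance to this class, and give examples showing that the gap between the two bounds is unavoidable.
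\end{abstract}

\section{Introduction}\label{section:intro}

Prediction with expert advice is the basic model of learning without statistical assumptions. In each of $n$ rounds a learner follows one of $K$ experts, and it can ensure that its average reward is nearly that of the best expert, whatever the rewards are \cite{CBL}. In applications such as investment, however, the average is rarely the whole objective: two sequences of returns with the same mean can differ widely in their variance or in their worst days. It is then natural to score a sequence by a \emph{risk criterion}, that is, by a function of its empirical distribution. We call a criterion \emph{learnable} if the learner can always score nearly as well as the best expert.

For independent and identically distributed rewards many criteria can be learned, even from bandit feedback. These include the mean-variance \cite{Sani}, the conditional value at risk (CVaR) \cite{Cassel} and distortion risk measures \cite{Tatli}. Much less is known against an adversary. Even-Dar, Kearns and Wortman \cite{EKW} introduced the adversarial problem and proved that neither the Sharpe ratio nor the mean minus the standard deviation is learnable, even if the learner may hold a portfolio of experts. For vector rewards there are similar negative examples concerning long-term constraints \cite{MTY}, distances to a target set \cite{MPS} and fairness \cite{SiSalem}. On the positive side, one can always pass the rewards through a fixed utility function and run a standard algorithm.

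These results concern particular criteria. They leave open whether a fixed utility is the only way to obtain a learnable criterion, and, to our knowledge, this was not known even for functions of the mean and the variance. They also leave open whether a criterion that is far from every expected utility can be learned up to a small error. We answer both questions for all continuous criteria.

Our results are the following. (1)~A continuous criterion is learnable if and only if it has the form $g(\int u\,dF)$ with $g$ non-decreasing. Two experts suffice for the negative direction. In particular, among continuous translation-equivariant risk measures only the mean and the log-exponential ones are learnable. (2)~The characterization is stable. If an $L$-Lipschitz criterion on $d$ outcomes is at uniform distance $D/2$ from this class, then its limiting minimax regret lies between a constant multiple of $D^2/(L\log d)$ and $D$. Neither the square nor the logarithm can be removed. A corresponding bound holds for every modulus of continuity and every compact outcome space. (3)~The same criteria are learnable in the portfolio model of \cite{EKW}. If the portfolio must be chosen deterministically, the learnable criteria are exactly those with a concave utility $u$.

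Our adversaries use two phases, as in \cite{EKW} and \cite{MTY}. Such an adversary only compares the criterion along two parallel segments, and the main work is to assemble these comparisons into one utility at a cost that is logarithmic in the dimension. To treat all continuous criteria at once we state the bounds through a modulus of continuity, as \cite{Zimin} do for stochastic bandits.

\smallskip\noindent{\em Other related works.}
Some non-additive objectives are learnable in games with special structure, for instance load balancing, where an action affects only its own coordinate \cite{EKMM}; general sufficient conditions are given in \cite{RST}. Variance that is charged round by round \cite{Warmuth} and risk caused by the coin tosses of the algorithm \cite{Christianson} lead to different problems. In decision theory, expected utility is derived from the independence axiom \cite{vNM} or from consistency in decision trees \cite{Hammond}, and approximate versions of such theorems are studied in \cite{Chambers}. Our second result is related to the stability of convex and affine functions \cite{HyersUlam}. Pairwise merging as a source of logarithmic bounds, and entropy as an extremal example, are known from that area (\cite{Cholewa}, \cite{Laczkovich}). Those results do not apply directly, because the unknown transform $g$ can make a learnable criterion far from affine.

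\smallskip\noindent{\em Organization.}
Section~\ref{section:problem} defines the model. Section~\ref{section:size} bounds the minimax regret, Section~\ref{section:learnable} identifies the learnable criteria, and Section~\ref{section:portfolio} treats portfolios. Section~\ref{section:discussion} lists open questions. All proofs are collected in Section~\ref{section:proofs}.

\section{The problem}\label{section:problem}

Let $\cX$ be a compact metric space of outcomes with diameter at most $1$, and let $N(z)$ be the least number of closed balls of radius $z$ that cover it. For $Y\subseteq\cX$ let $\cP(Y)$ be the set of Borel probability distributions on $Y$. We write $W$ for the $1$-Wasserstein distance and $\|F-G\|$ for the total variation distance, so that $W(F,G)\le\|F-G\|\le 1$.

A \emph{criterion} is a function $U:\cP(\cX)\to\nR$ that is continuous with respect to $W$, or equivalently with respect to weak convergence. Larger values are better. Since $\cP(\cX)$ is compact, $U$ has a \emph{modulus}: a non-decreasing function $\varphi$ with $\varphi(z)\to0$ as $z\to0$ and
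\[
|U(F)-U(G)|\le\varphi(W(F,G))\enspace .
\]
In particular, any two values of $U$ differ by at most $\varphi(1)$.

An adversary fixes a table of outcomes $x_{i,t}\in\cX$ for experts $i=1,\dots,K$ and rounds $t=1,\dots,n$, where $K\ge2$. The learner knows $U$, $K$ and $n$. In round $t$ it picks an expert $a_t$, possibly at random, receives $x_{a_t,t}$, and then observes the outcomes of all experts in that round. With
\[
F_i=\frac1n\sum_{t=1}^n\delta_{x_{i,t}}\quad\textrm{and}\quad \hF=\frac1n\sum_{t=1}^n\delta_{x_{a_t,t}}\enspace ,
\]
its regret is $\max_i U(F_i)-\mathbb{E}[U(\hF)]$. The minimax regret $\regret_{n,K}(U)$ is the infimum over learners of the supremum over tables. By duplicating experts, $0\le\regret_{n,2}(U)\le\regret_{n,K}(U)$. The criterion is \emph{learnable} if $\regret_{n,K}(U)\to0$ for every $K$. Our lower bounds concern
\[
\rho(U)=\liminf_{n\to\infty}\regret_{n,2}(U)\enspace .
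\]

Here are some criteria covered by the model. In the first four $\cX=[0,1]$, and $\mu$ and $\sigma^2$ denote the mean and the variance of $F$.
\begin{enumerate}
\litem{Average Reward} $U(F)=\mu$. This is the classical experts problem.
\litem{Log-Exponential Risk} $U(F)=\frac1\lambda\ln\int e^{\lambda x}dF(x)$ with $\lambda\ne0$, studied for stochastic bandits in \cite{Maillard}.
\litem{Mean and Variance} $U(F)=f(\mu,\sigma^2)$ with $f$ continuous, as in \cite{Zimin}. This includes $\mu-\lambda\sigma^2$ and $\mu-\lambda\sigma$.
\litem{Tail Average} $U(F)=\frac1\alpha\int_0^\alpha F^{-1}(p)\,dp$, the CVaR at level $\alpha\in(0,1)$.
\litem{Welfare} $\cX=[0,1]^k$ and $U$ is a continuous function of the mean vector, such as its smallest coordinate or its geometric mean.
\end{enumerate}

A \emph{utility} is a bounded Borel function $u:\cX\to\nR$, and we abbreviate $u(F)=\int u\,dF$. We call $U$ an \emph{expected-utility criterion} if $U(F)=g(u(F))$ for a continuous $u$ and a continuous non-decreasing $g$. The \emph{defect} of $U$ is
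\[
D(U)=\inf_u D_u\enspace ,\quad\textrm{where}\quad D_u=\sup\left\{U(G)-U(F): u(G)\le u(F)\right\}\enspace .
\]
It is twice the uniform distance from $U$ to the functions $g(u(\cdot))$ with $u$ a utility and $g$ non-decreasing. Indeed, no such $g$ achieves an error below $D_u/2$, and $g(y)=\sup\{U(G):u(G)\le y\}-D_u/2$ achieves this error. We want to know how the regret depends on the defect.

\section{Our Results}\label{section:results}

We first relate the regret to the defect for an arbitrary criterion. We then deduce the exact characterization, and finally extend it to portfolios.

\subsection{The size of the regret}\label{section:size}

The upper bound comes from exponential weights applied to a fixed utility, shown in Figure~\ref{fig:hedge}. We use the following standard guarantee \cite[Theorem~2.2 and Corollary~4.2]{CBL}. Suppose that the algorithm is run for a fixed number of at most $n$ rounds on gains in $[0,1]$, which may depend on its earlier draws. Then its $p_t$-weighted total gain is at most $\sqrt{(n/2)\ln K}$ below that of the best expert. With probability at least $1-1/n$ its realized total gain is at most $n\varepsilon_n$ below that of the best expert, where
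\[
\varepsilon_n=\sqrt{\ln(nK)/n}\enspace .
\]

\begin{figure}[h]
\centering
\fbox{
\begin{minipage}{.95\textwidth}
{\bfseries Parameters}: A utility $u$, rescaled to $[0,1]$; the rate $\eta=\sqrt{8\ln K/n}$.\\
{\bfseries In each round $t=1,2,\dots,n$}
\begin{enumerate}
\item Let $p_t(i)$ be proportional to $\exp\left(\eta\sum_{s<t}u(x_{i,s})\right)$.
\item Draw $a_t\sim p_t$ and receive $x_{a_t,t}$.
\item Observe $x_{1,t},\dots,x_{K,t}$.
\end{enumerate}
\end{minipage}
}
\caption{The $u$-Hedge algorithm}
\label{fig:hedge}
\end{figure}

For the lower bound fix a set $Y\subseteq\cX$ of $d$ outcomes, a slope $\kappa>0$ and a length $\ell\in(0,\frac16]$. A \emph{direction} is a vector $w\in\nR^Y$ whose entries sum to zero, and its norm is $\|w\|=\frac12\sum_y|w(y)|$. A direction $v$ of norm $1$ is the difference $v^+-v^-$ of two distributions with disjoint supports. We say that $U$ \emph{drops along} such a $v$ if there is an $F$ with $F,\,F+\ell v\in\cP(Y)$ and
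\begin{equation}\label{drop}
U(F+sv)\le U(F)-\kappa s\quad\textrm{for all } s\in[0,\ell]\enspace .
\end{equation}
A direction $w$ is \emph{safe} if $w=0$ or $U$ does not drop along $w/\|w\|$. Non-negative multiples of a safe direction are safe. The first lemma is the only step of the lower bound that involves the learner.

\begin{lemma}\label{lemma:sign}
If $\kappa\ell>2\rho(U)$, then for every direction $w$ at least one of $w$ and $-w$ is safe.
\end{lemma}

A sum of safe directions need not be safe, but the criterion cannot lose much along it.

\begin{lemma}\label{lemma:sum}
If $F,G\in\cP(Y)$ and $G-F=w_1+w_2+w_3$ with all $w_j$ safe, then
\[
U(F)-U(G)\le\kappa\left(\|w_1\|+\|w_2\|+\|w_3\|+\tfrac12\right)+2\varphi(6\ell)\enspace .
\]
\end{lemma}

Together these two properties prevent large improvements from cancelling each other, which is what a separation argument needs.

\begin{lemma}\label{lemma:hull}
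Suppose that for every direction $w$ at least one of $w$ and $-w$ is safe. Let $\Gamma=8\kappa\log_2(10d)+2\varphi(6\ell)$. Then $0$ is not in the convex hull of
\[
\left\{G-F:\ F,G\in\cP(Y),\ U(G)-U(F)>\Gamma\right\}\enspace .
\]
\end{lemma}

\begin{theorem}[Size of the regret]\label{theorem:size}
Let $U$ be a criterion with modulus $\varphi$. For every utility $u$, the regret of $u$-Hedge on every table is at most $D_u+2\varphi(2\varepsilon_n)+\varphi(1)/n$. Hence
\[
\rho(U)\le\limsup_{n\to\infty}\regret_{n,K}(U)\le D(U)\enspace .
\]
Conversely, for every $z\in(0,1]$,
\begin{equation}\label{stability}
D(U)\le\frac{96\log_2(10N(z))}{z}\,\rho(U)+4\varphi(z)\enspace .
\end{equation}
\end{theorem}

\noindent{\bf Special cases.} Write $D=D(U)$, assume $D>0$, and choose $z$ with $4\varphi(z)=D/2$ in (\ref{stability}).
\begin{enumerate}
\litem{Finitely many outcomes} if $|\cX|=d$ and $\varphi(z)=Lz$, then
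\[
\frac{D^2}{1536\,L\log_2(10d)}\le\rho(U)\le D\enspace .
\]
\litem{Lipschitz criteria on $[0,1]$} here $N(z)\le1/z$, and $\varphi(z)=Lz$ gives
\[
\frac{D^2}{1536\,L\log_2(80L/D)}\le\rho(U)\le D\enspace .
\]
This applies to $\mu-\lambda\sigma^2$ and to CVaR.
\litem{H\"older criteria on $[0,1]$} if $\varphi(z)=Lz^\alpha$, then with $z=(D/(8L))^{1/\alpha}$ we get $\rho(U)\ge Dz/(192\log_2(10/z))$. This applies to $\mu-\lambda\sigma$ with $\alpha=\frac12$.
\end{enumerate}

The next proposition shows that the upper bound can be attained up to a constant, and that the square and the logarithm in the lower bound are each needed. In its last two parts the learner beats the guarantee $D(U)$ by changing its utility over time.

\begin{proposition}\label{proposition:sharp}
Give finite outcome sets the discrete metric, and fix any $K\ge2$.
\begin{enumerate}
\item For $h\in(0,\frac16]$ there is a $1$-Lipschitz criterion on two outcomes with $D(U)=h$ and $\rho(U)\ge h/2$.
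\item For $h\in(0,\frac12]$ there is a $3$-Lipschitz criterion on three outcomes with $D(U)\ge h/4$ and $\limsup_n\regret_{n,K}(U)\le2h^2$.
\item For $d\ge32$ there is a $1$-Lipschitz criterion on $d$ outcomes with $D(U)\ge\frac12$ and $\limsup_n\regret_{n,K}(U)\le1/\ln(d+1)$.
\end{enumerate}
\end{proposition}

\subsection{Learnable criteria}\label{section:learnable}

A \emph{reversal} consists of finitely supported distributions $F,G,F',G'$ with
\[
G-F=F'-G'\enspace ,\qquad U(G)<U(F)\enspace ,\qquad U(G')<U(F')\enspace .
\]
Thus the same change of distribution is harmful at $F$ and helpful at $G'$, as in the paradox of Allais \cite{Allais}. We say that a function $u:Y\to\nR$ \emph{represents $U$ on $Y$} if $U(G)>U(F)$ implies $u(G)>u(F)$ for all finitely supported distributions $F,G$ on $Y$. The criterion may be constant on large regions, but it still detects every difference in utility somewhere.

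\begin{lemma}\label{lemma:detect}
Let $Y\subseteq\cX$, let $u$ represent $U$ on $Y$, and suppose that $U$ is not constant on the finitely supported distributions on $Y$. There is a $\beta\in(0,1)$ such that for every $\eta>0$ there is a $\gamma>0$ with the following property. If $A,B$ are finitely supported on $Y$ and $u(A)-u(B)\ge\eta$, then for some finitely supported $H$ on $Y$
\[
U((1-\beta)H+\beta A)\ge U((1-\beta)H+\beta B)+\gamma\enspace .
\]
Consequently, $u$ is uniformly continuous, and it is unique up to a positive affine transformation.
\end{lemma}

This yields a variant of the theorem of von Neumann and Morgenstern \cite{vNM} in which indifference is not required to survive mixing.

\begin{lemma}\label{lemma:representation}
A criterion without reversals is an expected-utility criterion.
\end{lemma}

\begin{theorem}[Characterization]\label{theorem:characterization}
For a criterion $U$ the following are equivalent: (a)~$U$ is learnable; (b)~$\rho(U)=0$; (c)~$U$ is an expected-utility criterion.
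\end{theorem}

\begin{corollary}\label{corollary:classes}
\begin{enumerate}
\item Let $U(F)=f(\int m\,dF)$ with $m:\cX\to\nR^k$ and $f$ continuous. Then $U$ is learnable if and only if $f(y)=g(\langle c,y\rangle)$ on the convex hull of $m(\cX)$, for some $c\in\nR^k$ and some continuous non-decreasing $g$.
\item Let $\cX=[0,1]$. Suppose that $U(\delta_x)=x$, and that translating a distribution by $c$ within $[0,1]$ adds $c$ to $U$. Then $U$ is learnable if and only if it is the mean or a log-exponential risk.
\end{enumerate}
\end{corollary}

By the first part, the learnable functions of the mean and the variance are those of the form $g(a\mu+b(\mu^2+\sigma^2))$, and a welfare function is learnable only if it is a monotone function of a fixed weighted sum. The second part rules out CVaR at every level, as well as $\mu-\lambda\sigma^2$ and $\mu-\lambda\sigma$ for every $\lambda\neq0$.

\begin{remark}
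Theorems~\ref{theorem:size} and~\ref{theorem:characterization} remain true for adversarial bandits, where the learner sees only its own outcome. The lower bounds carry over unchanged. For the upper bound one replaces exponential weights by Exp3.P \cite{Auer}, which changes $\varepsilon_n$ to $O(\sqrt{K\ln(nK)/n})$.
\end{remark}

\subsection{Portfolios}\label{section:portfolio}

In the model of \cite{EKW} the outcomes are real numbers, which we take in $\cX=[0,1]$. The learner chooses a probability vector $p_t$ and receives $\sum_ip_t(i)x_{i,t}$. Regret is defined as before. This learner is more powerful, because diversification produces outcomes that no expert has, and so the proof of Lemma~\ref{lemma:sign} does not apply. We remove this advantage by using two experts whose outcomes are very close in every round. The effect of diversification is then of second order, while the difference between the experts is of first order.

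\begin{theorem}[Portfolios]\label{theorem:portfolio}
Let $U$ be a criterion on $[0,1]$ and fix $K\ge2$.
\begin{enumerate}
\item Randomized portfolios achieve vanishing worst-case regret if and only if $U$ is an expected-utility criterion.
\item Deterministic portfolios achieve vanishing worst-case regret if and only if $U$ is an expected-utility criterion whose utility can be chosen concave.
\end{enumerate}
In both parts, if the condition fails, then the minimax regret is bounded away from zero for all large $n$.
\end{theorem}

\section{Conclusion and discussion}\label{section:discussion}

We determined which continuous risk criteria can be learned against an adversary. The answer is the same for full information, bandit feedback and randomized portfolios: the criterion must be a monotone transform of an expected utility. Deterministic portfolios require in addition that the utility be risk-averse. When the learner follows one expert per round, even a small regret forces a criterion with a given modulus to be close to this class.

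Several questions remain. Proposition~\ref{proposition:sharp} shows that the square and the logarithm are needed separately, and we do not know whether one criterion can need both. For portfolios our result is qualitative, and the best analogue of (\ref{stability}) is open. Our theorems also assume continuity. Some discontinuous criteria, such as quantiles, are easy to exclude in the model of Section~\ref{section:problem}: if changing one of $n$ outcomes can change $U$ by $c$, then offering the two versions in random order gives $\regret_{n,2}(U)\ge c/2$. We have no characterization of the discontinuous case. Finally, our adversaries can impose the same outcome on all experts. If the learner always has access to a riskless asset, this is no longer possible and the answer may change.

\section{Proofs}\label{section:proofs}

In the lower bounds we use random tables. This is enough, because the worst-case regret of a learner is at least its expected regret on a random table.

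\begin{proof}[Lemma \ref{lemma:sign}]
Suppose that $U$ drops along $v$ at $F$ and along $-v$ at $F'$. Since $F+\ell v\ge0$ and $F'-\ell v\ge0$, there are $H,H'\in\cP(Y)$ with
\[
F=\ell v^-+(1-\ell)H\quad\textrm{and}\quad F'=\ell v^++(1-\ell)H'\enspace .
\]
We define two random tables with independent rounds. In the first $\lfloor\ell n\rfloor$ rounds of both, the outcome of expert~1 is drawn from $v^-$ and that of expert~2 from $v^+$. In each later round the experts get one common outcome, drawn from $H$ in the first table and from $H'$ in the second.

Fix a learner, and let $sn$ be the number of times it picks expert~2 in the first $\lfloor\ell n\rfloor$ rounds. Then $s\in[0,\ell]$, and $s$ has the same law for both tables. Consider the conditional law of the learner's outcome in round $t$, given the past and $a_t$. Up to a rounding error $O(1/n)$, the average of these laws over all rounds is $F+sv$ for the first table and $F'-(\ell-s)v$ for the second. The difference between $\hF$ and this average is an average of martingale differences, so its expected norm is at most $\sqrt{d/n}$. In the same way, $F_1$ converges to $F$ for the first table and $F_2$ converges to $F'$ for the second.

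Since $U$ is bounded and uniformly continuous, (\ref{drop}) shows that the two expected regrets are at least
\[
\kappa\,\EE{s}-o(1)\quad\textrm{and}\quad\kappa(\ell-\EE{s})-o(1)\enspace ,
\]
where $o(1)$ does not depend on the learner. Hence $\rho(U)\ge\kappa\ell/2$, contrary to the assumption. \qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:sum}]
We slide a small cube from $F$ to $G$ and follow the maximum of a tilted criterion over it. Discard the zero summands; if none is left, the claim is trivial. Write $G-F=\sum_{j=1}^k\lambda_jv_j$, where $k\le3$, $\lambda_j=\|w_j\|$, and each $v_j$ is safe with norm $1$. Let $\beta=2k\ell\le1$ and $b=(1-\beta)(\lambda_1,\dots,\lambda_k)$. For $s\in\nR^k$ put
\[
H(s)=(1-\beta)F+2\ell\sum_jv_j^-+\sum_js_jv_j\enspace .
\]
Let $T$ be the set of points $\theta b+\sigma$ with $\theta\in[0,1]$ and $\sigma\in[0,2\ell]^k$. For such a point
\begin{equation}\label{tube}
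H(\theta b+\sigma)=(1-\beta)\big((1-\theta)F+\theta G\big)+\sum_j\big((2\ell-\sigma_j)v_j^-+\sigma_jv_j^+\big)\enspace .
\end{equation}
This is a distribution within total variation $\beta$ of $(1-\theta)F+\theta G$. On $T$ define
\[
h(s)=U(H(s))+\kappa\sum_js_j\enspace ,
\]
and let $M(c)$ be the maximum of $h$ on the cube $c+[0,\ell]^k$, whenever this cube lies in $T$.

Let $e_j$ be the $j$-th unit vector and $0\le t\le\ell$. We claim that $M(c+te_j)\ge M(c)$ if both cubes lie in $T$. Take a maximizer $s$ in the first cube. Vary its $j$-th coordinate over $[c_j,c_j+t+\ell]$, which stays in the union of the cubes, and let $s^*$ maximize $h$ on this segment. If $s^*_j<c_j+t$, then $h(s^*+\tau e_j)\le h(s^*)$ for all $\tau\in[0,\ell]$. This says that $U$ drops along $v_j$ at $H(s^*)$, which is impossible. So $s^*$ lies in the second cube, and $M(c+te_j)\ge h(s^*)\ge h(s)=M(c)$.

Choose an integer $r$ with $b_j/r\le\ell$ for all $j$. Move $c$ from $0$ to $b$ in $r$ stages, each of which increases the coordinates one after another by $b_j/r$. In the stage that starts at $(i/r)b$, all cubes lie in $(i/r)b+[0,2\ell]^k\subseteq T$. Therefore $M(0)\le M(b)$, and (\ref{tube}) gives
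\[
U(F)-\varphi(\beta)\le h(0)\le M(b)\le U(G)+\varphi(\beta)+\kappa\Big(\sum_j\lambda_j+k\ell\Big)\enspace .
\]
It remains to note that $\beta\le6\ell$ and $k\ell\le\frac12$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:hull}]
Suppose that $0$ is in the convex hull. The directions form a space of dimension $d-1$, so by Carath\'eodory's theorem $0$ is a convex combination of at most $d$ vectors $w_i=G_i-F_i$ with $U(G_i)-U(F_i)>\Gamma$. Each has norm at most $1$. Let $q=\lceil\log_2d\rceil+2$. Then $8q+\frac32\le8\log_2(10d)$, and Lemma~\ref{lemma:sum} gives:
\begin{equation}\label{forbidden}
\textrm{no $-w_i$ is a sum of three safe directions of total norm at most $8q+1$.}
\end{equation}

We first select a reference vector, using Landau's argument for tournaments \cite{Landau}. Say that $i$ \emph{precedes} $j$ if $w_j-w_i$ is safe. Every index precedes itself, and of any two indices at least one precedes the other. Let $i_0$ precede the largest number of indices, and put $e=w_{i_0}$. For every $j$ there is an $l$ such that $i_0$ precedes $l$ and $l$ precedes $j$. Otherwise $j$ would precede every index that $i_0$ precedes, and also $j$ itself, which $i_0$ would not precede. This contradicts the choice of $i_0$.

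Next we show that
\begin{equation}\label{merge}
\textrm{if $a,b$ are safe and $\|a\|+\|b\|\le4$, then $a+b+e/q$ is safe.}
\end{equation}
Put $c=a+b+e/q$. If $c$ is not safe, then $-c$ is. The identity $-e=qa+qb+q(-c)$ then contradicts (\ref{forbidden}), since its terms have total norm at most $4q+q(4+1/q)=8q+1$.

Let $t_r=1-(r+1)/q$ for $r=0,\dots,q-2$. We prove by induction on $r$ that $\bar w-t_re$ is safe for every convex combination $\bar w$ of at most $2^r$ of the vectors $w_i$. For $r=0$ and $\bar w=w_j$, apply (\ref{merge}) to $a=w_l-e$ and $b=w_j-w_l$, with $l$ as above. For the step from $r$ to $r+1$, write $\bar w=p\bar w_1+(1-p)\bar w_2$, where $p\in[0,1]$ and each of $\bar w_1,\bar w_2$ is a convex combination of at most $2^r$ vectors. The directions
\[
a=p(\bar w_1-t_re)\quad\textrm{and}\quad b=(1-p)(\bar w_2-t_re)
\]
are safe and have total norm at most $2$. By (\ref{merge}), $a+b+e/q=\bar w-t_{r+1}e$ is safe.

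Since $2^{q-2}\ge d$, we may take $\bar w=0$ for $r=q-2$. Then $-e/q$ is safe, hence so is $-e$. This contradicts (\ref{forbidden}). \qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:size}]
We start with the upper bound. It is trivial if $u$ is constant or $\varepsilon_n>\frac12$. Otherwise rescale $u$ to have infimum $0$ and supremum $1$, which does not change $D_u$, and pick $x_0,x_1$ with $u(x_1)-u(x_0)\ge\frac12$. With probability at least $1-1/n$ we have $u(\hF)\ge u(F_i)-\varepsilon_n$ for all $i$. On this event the distributions
\[
F=(1-2\varepsilon_n)\hF+2\varepsilon_n\delta_{x_1}\quad\textrm{and}\quad G=(1-2\varepsilon_n)F_i+2\varepsilon_n\delta_{x_0}
\]
satisfy $u(G)\le u(F)$, so $U(F_i)-U(\hF)\le D_u+2\varphi(2\varepsilon_n)$. The complementary event contributes at most $\varphi(1)/n$.

For (\ref{stability}), let $Y$ be a set of $d=N(z)$ points, and $\pi:\cX\to Y$ a Borel map that moves every point by at most $z$. Take $\ell=z/6$ and any $\kappa>12\rho(U)/z$. By Lemma~\ref{lemma:sign}, Lemma~\ref{lemma:hull} applies with $\Gamma=8\kappa\log_2(10d)+2\varphi(z)$. Fix $\Gamma'>\Gamma$. The set
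\[
\{G-F:\ F,G\in\cP(Y),\ U(G)-U(F)\ge\Gamma'\}
\]
is compact and its convex hull avoids $0$. Hence some $u:Y\to\nR$ is strictly positive on it as a linear functional.

Now let $F,G\in\cP(\cX)$ satisfy $(u\circ\pi)(G)\le(u\circ\pi)(F)$. Their images under $\pi$ satisfy $U(\pi G)-U(\pi F)<\Gamma'$, and each image is within Wasserstein distance $z$ of the original. Thus $D_{u\circ\pi}\le\Gamma'+2\varphi(z)$. Letting $\Gamma'$ decrease to $\Gamma$ and $\kappa$ decrease to $12\rho(U)/z$ proves (\ref{stability}). \qed
\end{proof}

\begin{proof}[Proposition \ref{proposition:sharp}]
\emph{Part 1.} On $\{0,1\}$ let $U(F)=\max\{0,h-|F(1)-\frac12|\}$. Its values lie in $[0,h]$. For every $u$, one of the two point masses has at least the utility of the uniform distribution, so $D(U)=h$. At the uniform distribution $U$ drops along both unit directions with $\kappa=1$ and $\ell=h$. Lemma~\ref{lemma:sign} gives $\rho(U)\ge h/2$.

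\emph{Part 2.} On $\{0,1,2\}$ consider the cost vectors $c_1=(0,1,2)$ and $c_2=(0,2,1)$, and let
\[
U(F)=-\min\{c_1(F),h\}-h\,c_2(F)\enspace .
\]
Its Lipschitz constant is at most $2+2h\le3$. If $u(2)\le u(1)$, then $D_u\ge U(\delta_2)-U(\delta_1)=h$. Otherwise put $A_j=(1-\frac h2)\delta_0+\frac h2\delta_j$; then $D_u\ge U(A_1)-U(A_2)=(h-h^2)/2\ge h/4$.

The learner runs exponential weights on the cost $c_1$ until every expert has total $c_1$-cost at least $hn$. It then restarts with the cost $c_2$. We work on the event, of probability at least $1-2/n$, that both runs have regret $o(n)$. If the first phase never ends, then $c_1(\hF)\le c_1(F_i)+o(1)$ for all $i$. If it ends, then $\min\{c_1(F_i),h\}=h$ for all $i$. In both cases the first term of $U$ contributes at most $o(1)$ to the regret. In the first phase the learner's $c_1$-cost is at most $hn+o(n)$. As $c_2\le2c_1$, we get $c_2(\hF)\le2h+c_2(F_i)+o(1)$ for all $i$. The second term therefore contributes at most $2h^2+o(1)$.

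\emph{Part 3.} On $\{1,\dots,d\}$ let $U=S/\ln(d+1)$, where
\[
S(F)=\sum_x\psi(F(x))\quad\textrm{and}\quad\psi(y)=-\int_0^y\ln\left(s+\tfrac1d\right)ds\enspace .
\]
On $[0,1]$ the derivative $\psi'$ is decreasing and its range has length $\ln(d+1)$, so $U$ is $1$-Lipschitz. For any $u$, compare the uniform distribution with the point mass at a maximizer of $u$. This gives
\[
D_u\ge\frac{d\,\psi(1/d)-\psi(1)}{\ln(d+1)}\ge\frac{\ln(d/2)-1}{\ln(d+1)}\ge\frac12\enspace .
\]
Let $n_t(x)$ be the number of times the learner has received $x$ before round $t$. It runs exponential weights on the gains $\psi'(n_t(x_{i,t})/n)$, rescaled to $[0,1]$. Its own average gain is a sum of $d$ Riemann sums with mesh $1/n$, and so equals $S(\hF)+o(1)$. Since $\psi'$ is decreasing, the average gain of expert $i$ is at least $\sum_xF_i(x)\psi'(\hF(x))$. With probability at least $1-1/n$ this sum is therefore at most $S(\hF)+o(1)$ for all $i$. By concavity of $\psi$,
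\begin{align*}
S(F_i)-S(\hF)&\le\sum_x\big(F_i(x)-\hF(x)\big)\psi'(\hF(x))\\
&\le\sum_x\Big(\psi(\hF(x))-\hF(x)\psi'(\hF(x))\Big)+o(1)\enspace .
\end{align*}
Finally, $\psi(y)-y\psi'(y)=\int_0^y\ln\frac{y+1/d}{s+1/d}\,ds\le\int_0^y\ln\frac ys\,ds=y$, so the last sum is at most $1$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:detect}]
Pick finitely supported $F_0,G_0$ on $Y$ with $U(G_0)-U(F_0)=2c>0$, and rescale $u$ so that $u(G_0)-u(F_0)=1$. Choose $\beta\in(0,1)$ with $2\varphi(\beta)\le c$. Given $\eta$, let $r=\lceil1/(\beta\eta)\rceil$, $\gamma=c/r$ and $H_j=F_0+\frac jr(G_0-F_0)$. As $j$ runs from $0$ to $r$, the value $U((1-\beta)H_j+\beta B)$ increases in total by at least $c$. So it increases by at least $\gamma$ from some $j$ to $j+1$. Since $\beta\eta\ge1/r$,
\[
u((1-\beta)H_j+\beta A)\ge u((1-\beta)H_{j+1}+\beta B)\enspace .
\]
As $u$ represents $U$, the same inequality holds for $U$. Thus $H=H_j$ has the required property.

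Taking point masses for $A$ and $B$, we see that $|u(x)-u(y)|\ge\eta$ implies $\varphi(\mathrm{dist}(x,y))\ge\gamma$. Hence $u$ is uniformly continuous. If $u'$ also represents $U$ on $Y$, the property shows that $u(A)>u(B)$ implies $u'(A)>u'(B)$, and the converse holds by symmetry. So $u$ and $u'$ have the same sign on every finitely supported signed measure of total mass zero. They are therefore positively proportional on that space, which proves uniqueness. \qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:representation}]
We may assume that $U$ is not constant. Finitely supported distributions are dense, so two of them satisfy $U(G_0)>U(F_0)$. Let $Y$ be any finite set containing their supports. Drops along both $v$ and $-v$ would give a reversal, so the hypothesis of Lemma~\ref{lemma:hull} holds for all $\kappa$ and $\ell$. Since $\Gamma$ can be made arbitrarily small and convex combinations are finite, $0$ is not in the convex hull of $\{G-F:F,G\in\cP(Y),\,U(G)>U(F)\}$. By separation in the space of directions there is a non-constant $u_Y:Y\to\nR$ such that
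\begin{equation}\label{weak}
U(G)>U(F)\quad\textrm{implies}\quad u_Y(G)\ge u_Y(F)\enspace .
\end{equation}
The second inequality is in fact strict. To see this, mix $G$ with a point mass at a minimizer of $u_Y$ and $F$ with a point mass at a maximizer, using the same small weight, and apply (\ref{weak}) to the mixtures. Hence $u_Y$ represents $U$ on $Y$.

Normalize $u_Y(F_0)=0$ and $u_Y(G_0)=1$. By the uniqueness in Lemma~\ref{lemma:detect}, the functions $u_Y$ are restrictions of a single $u:\cX\to\nR$. It represents $U$ on $\cX$, so it is continuous by the same lemma. By density, (\ref{weak}) holds with $u$ for all $F,G\in\cP(\cX)$, and the mixing argument again makes it strict. Therefore $U(F)=g(u(F))$ with $g$ non-decreasing. Evaluating $U$ on the segment between point masses at a minimizer and a maximizer of $u$ shows that $g$ is continuous. \qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:characterization}]
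Clearly (a) implies (b). Under (c) the defect is zero, so (a) follows from Theorem~\ref{theorem:size}. Assume (b). By Lemma~\ref{lemma:representation} it suffices to exclude a reversal $F,G,F',G'$. Let $r=\|G-F\|$ and $v=(G-F)/r$, and choose $\kappa>0$ with $U(G)+\kappa r<U(F)$ and $U(G')+\kappa r<U(F')$. A maximizer $s_0$ of $U(F+sv)+\kappa s$ over $[0,r]$ is smaller than $r$. So $U$ drops along $v$ at $F+s_0v$ for all small $\ell$. In the same way it drops along $-v$ for all small $\ell$. This contradicts Lemma~\ref{lemma:sign}. \qed
\end{proof}

\begin{proof}[Corollary \ref{corollary:classes}]
The listed criteria are expected-utility criteria, hence learnable. Conversely, let $U=g(u(\cdot))$ be non-constant. Then $u$ represents $U$ on $\cX$.

In Part 1, if $A,B$ are finitely supported and $\int m\,dA=\int m\,dB$, then replacing $A$ by $B$ in a mixture does not change $U$. Lemma~\ref{lemma:detect} gives $u(A)=u(B)$. By linear algebra, $u(x)=\langle c,m(x)\rangle+c_0$ for some $c$ and $c_0$, which proves the claim.

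Part 2 is now the classical description of translation-equivariant means \cite{Nagumo}; we include the argument. Since $g(u(x))=x$, the function $u$ is strictly increasing, and we normalize $u(0)=0$ and $u(1)=1$. For $c=2^{-j}$ with $j\ge1$, both $u$ and $u(\cdot+c)$ represent $U$ on $[0,1-c]$. By Lemma~\ref{lemma:detect} they differ by a positive affine transformation, so the increments of $u$ along the grid of mesh $c$ form a geometric progression. On that grid $u(x)=(e^{\lambda x}-1)/(e^\lambda-1)$ for some $\lambda$, read as $u(x)=x$ if $\lambda=0$. The value $u(\frac12)$ determines $\lambda$, so by continuity the formula holds on $[0,1]$. Finally $g=u^{-1}$. \qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:portfolio}]
Following one random expert is a randomized portfolio, so the condition in Part~1 is sufficient. If $u$ is concave, use the vector $p_t$ of $u$-Hedge itself as the portfolio. Jensen's inequality gives $u(\hF)\ge\max_iu(F_i)-o(1)$, and $g$ is uniformly continuous and non-decreasing. So the condition in Part~2 is sufficient as well. For necessity we may take $K=2$.

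\smallskip\noindent\emph{Necessity in Part 1.}
Suppose that $U$ is not an expected-utility criterion. By Lemma~\ref{lemma:representation} it has a reversal $F,G,F',G'$. In all four distributions replace each atom $\delta_x$ by the density $(1-\beta)k_x+\beta$, where $k_x$ is a smooth probability density on $[0,1]$ supported within distance $\beta$ of $x$. This operation is linear, and for small $\beta>0$ it preserves the two strict inequalities. From now on we identify distributions with their densities. We have $G=F+w$ and $G'=F'-w$ for a smooth function $w$ with integral zero, and all four densities are at least $\beta$.

We first find drops that tolerate small errors, by means of a sup-convolution (see, e.g., \cite{CIL}). For $\Lambda>0$ and $s\in[0,1]$ let
\[
\Psi(s)=\max_{Q\in\cP([0,1])}\big(U(Q)-\Lambda\|Q-F-sw\|_\infty\big)\enspace ,
\]
where the essential supremum norm is infinite if $Q$ has no bounded density. The maximum exists because $\cP([0,1])$ is weakly compact and this norm is weakly lower semicontinuous. The function $\Psi$ is Lipschitz, and every maximizer satisfies $\|Q-F-sw\|_\infty\le\varphi(1)/\Lambda$. Hence $\Psi(0)\ge U(F)$ and $\Psi(1)\le U(G)+\varphi(\varphi(1)/\Lambda)$. For $\Lambda$ large and $\kappa>0$ small, all maximizers have density at least $\beta/2$, and $\Psi(1)+\kappa<\Psi(0)$.

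Let $s_0$ maximize $\Psi(s)+\kappa s$, so that $s_0<1$, and let $H$ attain $\Psi(s_0)$. For every $Q$ and every $s\in[0,1-s_0]$, the triangle inequality gives
\begin{align}
U(Q)&\le\Psi(s_0+s)+\Lambda\|Q-F-(s_0+s)w\|_\infty\nonumber\\
&\le\Psi(s_0)-\kappa s+\Lambda\|H-F-s_0w\|_\infty+\Lambda\|Q-H-sw\|_\infty\nonumber\\
&=U(H)-\kappa s+\Lambda\|Q-H-sw\|_\infty\enspace .\label{robust1}
\end{align}
We can choose $\Lambda$ and $\kappa$ so that the same construction also works for $F'$ and $-w$. It yields a density $H'\ge\beta/2$ such that, for every $Q$ and all small $s\ge0$,
\begin{equation}\label{robust2}
U(Q)\le U(H')-\kappa s+\Lambda\|Q-H'+sw\|_\infty\enspace .
\end{equation}

Next we realize the direction $w$ by a small displacement. Let $Z(x)=-\int_0^xw$, which vanishes at $0$ and $1$. For small $\tau\ge0$ the map $x\mapsto x+\tau Z(x)$ is a diffeomorphism of $[0,1]$. Let $q_\tau$ be the image of the uniform distribution under it. Then $q_\tau(x+\tau Z(x))=1/(1-\tau w(x))$, so there is a constant $C$ such that for all small $\tau$
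\begin{equation}\label{linear}
\|q_\tau-1-\tau w\|_\infty\le C\tau^2\enspace .
\end{equation}

Let $\alpha=\beta/4$. Fix $\varepsilon>0$ so small that (\ref{robust1}) and (\ref{robust2}) hold for $s\le\alpha\varepsilon$, that (\ref{linear}) holds for $\tau\le\varepsilon$, that $q_\varepsilon\le2$, and that $3\Lambda C\varepsilon<\kappa$. We define two random tables with independent rounds. In each of the first $m=\lfloor\alpha n\rfloor$ rounds we draw $\xi_t$ uniformly from $[0,1]$, and the two experts get $\xi_t$ and $\xi_t+\varepsilon Z(\xi_t)$. Later they get a common outcome. Its density is $(H-\alpha q_0)/(1-\alpha)$ in the first table and $(H'-\alpha q_\varepsilon)/(1-\alpha)$ in the second; both are non-negative. Then $F_1$ converges to $H$ for the first table and $F_2$ converges to $H'$ for the second.

If the learner puts weight $\theta_t$ on expert~2 in round $t\le m$, the conditional law of its outcome is $q_{\theta_t\varepsilon}$. Put
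\[
\bar q=\frac1m\sum_{t\le m}q_{\theta_t\varepsilon}\quad\textrm{and}\quad s=\frac{\alpha\varepsilon}{m}\sum_{t\le m}\theta_t\in[0,\alpha\varepsilon]\enspace .
\]
The law of $s$ is the same for both tables. Up to rounding, the average conditional law of the learner's outcomes is $Q=H+\alpha(\bar q-q_0)$ for the first table and $Q'=H'+\alpha(\bar q-q_\varepsilon)$ for the second. At every point, the distribution function of $\hF$ differs from that of the average law by an average of bounded martingale differences. Integrating over $[0,1]$ shows that their expected Wasserstein distance is $O(n^{-1/2})$, uniformly over learners. By (\ref{linear}),
\[
\|Q-H-sw\|_\infty\le\alpha C\varepsilon^2\quad\textrm{and}\quad\|Q'-H'+(\alpha\varepsilon-s)w\|_\infty\le2\alpha C\varepsilon^2\enspace .
\]
By (\ref{robust1}) and (\ref{robust2}), the expected regrets on the two tables sum to at least $\alpha\varepsilon(\kappa-3\Lambda C\varepsilon)-o(1)$. The first term is a positive constant, as required.

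\smallskip\noindent\emph{Necessity in Part 2.}
By Part~1 it remains to consider a non-constant $U=g(u(\cdot))$, where $u$ is continuous, has range $[0,1]$ and is not concave. For $\theta\in[0,1]$ let
\[
\eta(\theta)=\max_{a,b\in[0,1]}\left(\frac{u(a)+u(b)}2-u((1-\theta)a+\theta b)\right)\enspace .
\]
Suppose that $\eta(\theta)\le0$. For $c=(a+b)/2$ we have the identity of Dar\'oczy and P\'ales \cite{DP},
\[
c=(1-\theta)\big((1-\theta)c+\theta b\big)+\theta\big((1-\theta)a+\theta c\big)\enspace .
\]
Three applications of $\eta(\theta)\le0$ give $u(c)\ge\frac14(2u(c)+u(a)+u(b))$. Then $u$ is midpoint concave and continuous, hence concave, which is false. So the continuous function $\eta(\theta)$ has a minimum $\eta\in(0,1]$.

Choose $\alpha\in(0,\frac12)$ with $g(1-\alpha)>g(\alpha)$, and then $y\in[\alpha,1-\alpha]$ with $g(y+\alpha\eta)>g(y)$. Such a $y$ exists because $g$ would otherwise be constant on $[\alpha,1-\alpha]$. We build the table by simulating the deterministic learner. In each of the first $m=\lfloor\alpha n\rfloor$ rounds, if its weight on expert~2 is $\theta$, the experts get a pair $(a,b)$ that attains $\eta(\theta)$. After these rounds one of the experts leads the learner by at least $m\eta$ in total utility. In all remaining rounds both experts get one fixed outcome, chosen so that $u(\hF)=y$. This is possible because $u$ takes every value in $[0,1]$ and $m/n\le y\le1-m/n$. The regret is at least $g(y+m\eta/n)-g(y)$, which has a positive limit. \qed
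\end{proof}

\end{document}
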